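\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Non-monotone Two-Stage Submodular Maximization:\\
The Optimal Ratio with a $C$-Fold Larger Summary Is $1/2-\Theta(1/C)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage submodular maximization asks for a summary of $l$ items from which each of $m$ users can pick $k$ items of high value. We study non-negative, non-monotone utilities when the algorithm may keep $Cl$ items and competes with the best summary of size $l$. Each user is credited with its best feasible subset of the summary. We prove that the best ratio attainable with polynomially many value queries is $1/2-\Theta(1/C)$. A randomized polynomial-time algorithm attains $1/2-10/C$ in expectation for all $C\geq 64$ and all $m,k,l$. Conversely, for every fixed $C\geq1$, including the standard case $C=1$, the ratio $1/2-10^{-7}/C$ requires exponentially many queries. A ratio of $1/2-(2C)^{-O(1)}$ is NP-hard even for explicit functions and a suitable constant $k$. More generally, if our users may pick $sk$ items for a fixed positive integer $s$, the optimal ratio is $s/(s+1)-\Theta_s(1/C)$.
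\end{abstract}

\section{Introduction}
In data summarization, a large collection of items is replaced by a small one that must serve many users, each with its own submodular utility. \citet{balkanski2016} modeled this task as two-stage submodular maximization: first keep $l$ items, then let each user pick $k$ of them. \citet{tang2023} took up the case of non-monotone utilities, which arise whenever redundancy is penalized, and gave a $1/(2\mathrm{e})$-approximation algorithm.

The purpose of a summary is to be much smaller than the ground set, and a constant factor in its size is often affordable. It is therefore natural to ask how much value a summary of size $Cl$ can be guaranteed to retain. Known lower bounds for maximizing one non-monotone function do not answer this question, because a summary only has to \emph{contain} good solutions. We show that the answer is $1/2-\Theta(1/C)$.

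\begin{itemize}
\item For $C\geq64$, a randomized polynomial-time algorithm has expected ratio $1/2-10/C$, for every number of users and all budgets $k$ and $l$ (Theorem~\ref{thm:alg}).
\item For every fixed $C\geq 1$, the ratio $1/2-10^{-7}/C$ requires exponentially many value queries (Theorem~\ref{thm:oracle}). Hence a summary of size $\Theta(l/\varepsilon)$ is necessary and sufficient for the ratio $1/2-\varepsilon$ as $\varepsilon\to0$, and no constant enlargement reaches $1/2$.
\item For every fixed $C\geq1$, a ratio of $1/2-(2C)^{-O(1)}$ is NP-hard, even when $k$ is a suitable constant and each function is an explicit table on a constant number of items (Theorem~\ref{thm:np}).
\end{itemize}

Monotone utilities admit a ratio approaching $1-1/\mathrm{e}$ for large $k$ with no enlargement \citep{balkanski2016}. Non-monotonicity thus has a price that no constant enlargement removes. We prove all three theorems in the more general setting where our users may pick $sk$ items, and the limit $1/2$ then becomes $s/(s+1)$. For $C=1$ our contribution is the two hardness results; we do not give a better algorithm for that case. We have not tried to optimize the constants.

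\subsection{Related Work}
For monotone utilities, \citet{stan2017} obtained the ratio $(1-\mathrm{e}^{-2})/2$ for all $k$, and \citet{mitrovic2018} gave streaming and distributed algorithms. For a single non-monotone function under a cardinality constraint, the ratio $2\sqrt3-3$ is achievable \citep{aggarwaldu2026}, and \citet{chen2026} characterized the optimal ratio under a matroid constraint. The hardness results of \citet{gharan2011}, \citet{feldman2026} and \citet{aggarwallu2026} reach about $0.4704$, but they concern algorithms that must output the solution itself.

The closest work is that of \citet{kuhnle2026}, who studied summaries for one function. He showed that $O(k/\varepsilon)$ items contain a $(1/2-\varepsilon)$-approximate solution, which exceeds the hardness bounds just mentioned. The upper bound in that paper is $1-1/\mathrm{e}$. Applying his algorithm to each user separately gives a summary whose size can grow linearly with $m$.

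We borrow several ideas. Splitting an optimal solution into the parts inside and outside the summary comes from \citet{alaluf2020} and \citet{kuhnle2026}. Limiting the harm done by an item through sampling comes from \citet{buchbinder2014} and is also used by \citet{tang2023}. The constraints of our linear program are those of \citet{balkanski2016}, rescaled. What we add is an accounting by dual prices, which lets all users share one budget with total loss $O(1/C)$.

Our hard instances are hidden by the smoothing lemma of \citet{vondrak2013}, or by a Label Cover construction in the style of \citet{feige1998}. Items that cancel the value of other items appear in the lower bounds cited above, in the test functions of \citet[Theorem 3.4]{aggarwaldu2026}, and in the streaming lower bound of \citet{rubinstein2022}. The ingredient that takes us below $1/2$ is a penalty for overlap that hurts even a user who knows the hidden optimum.

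\section{Problem Formulation}
We are given a set $\Omega$ of $n$ items, positive integers $k\leq l$, and value oracles for submodular functions $f_1,\dots,f_m:2^\Omega\to\mathbb{R}_{\geq0}$. We call the index $i$ a \emph{user}. Write $\Delta_i(e,A)=f_i(A\cup\{e\})-f_i(A)$. Submodularity means that $\Delta_i(e,A)\geq\Delta_i(e,A')$ whenever $A\subseteq A'$ and $e\notin A'$. Monotonicity is not assumed. For a positive integer $K$, let
\[
F_K(S)=\sum_{i\in[m]}\ \max_{A\subseteq S:\,|A|\leq K}f_i(A),
\qquad
\OPT=\max_{S\subseteq\Omega:\,|S|\leq l}F_k(S).
\]
Fix an optimal summary $O$, and sets $O_i\subseteq O$ with $|O_i|\leq k$ and $\sum_i f_i(O_i)=\OPT$.

Throughout, $C\geq1$ is a real number, $s$ is a positive integer, and $K=sk$. A \emph{$(C,s)$-algorithm} always returns a set $S$ with $|S|\leq Cl$. It has \emph{ratio} $\rho$ if $\E[F_K(S)]\geq\rho\cdot\OPT$ on every instance. The case $C=s=1$ is the problem of \citet{tang2023}. As in that formulation, the objective credits each user with its best subset of $S$, and the algorithm need not identify that subset. We write $a^+=\max\{a,0\}$.

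\section{Algorithm Design and Analysis}
Let $C\geq64s$ and $r=C/(4s)$, so that $r\geq16$. Our algorithm, \textsf{Batch-Sampling} (Algorithm~\ref{alg:main}), maintains a summary $S$ and a set $T_i\subseteq S$ for each user. It runs for $K$ rounds. Each round buys a batch of new items that offers every user up to about $r$ good candidates. With $U=\Omega\setminus S$, the batch is obtained from the linear program
\begin{equation}\label{eq:lp}
\begin{aligned}
\text{maximize}\quad&\sum_{i\in[m]}\sum_{e\in U}\Delta_i(e,T_i)\,y_{ie}\\
\text{subject to}\quad&\sum_{e\in U}y_{ie}\leq r\quad(i\in[m]),\qquad
\sum_{e\in U}x_e\leq\frac{2rl}{k},\\
&0\leq y_{ie}\leq x_e\leq1\quad(i\in[m],\ e\in U).
\end{aligned}
\end{equation}
Each user adds at most one random candidate to $T_i$, but the whole batch stays in the summary.

\begin{algorithm}[htbp]
\caption{\textsf{Batch-Sampling}}\label{alg:main}
\begin{algorithmic}[1]
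\STATE $S\leftarrow\emptyset$, and $T_i\leftarrow\emptyset$ for all $i\in[m]$
\FOR{$t\in[K]$}
\STATE compute an optimal solution $(x,y)$ of (\ref{eq:lp}) with $U=\Omega\setminus S$
\STATE form $B$ by including each $e\in U$ independently with probability $x_e$
\STATE $S\leftarrow S\cup B$
\FOR{$i\in[m]$}
\STATE form $Z_i$ by including each $e\in B$ independently with probability $y_{ie}/x_e$
\STATE add at most one item to $T_i$, choosing each $e\in Z_i$ with probability $1/\max\{|Z_i|,r/2\}$
\ENDFOR
\ENDFOR
\RETURN $S$ if $|S|\leq Cl$, and $\emptyset$ otherwise
\end{algorithmic}
\end{algorithm}

The analysis uses the dual of (\ref{eq:lp}). Consider one round and let $\Phi$ be the optimal value. An optimal dual solution consists of non-negative numbers $\tau_i,p_{ie},\lambda,\mu_e$ such that
\begin{equation}\label{eq:dual}
\Delta_i(e,T_i)\leq\tau_i+p_{ie},\qquad
\sum_i p_{ie}\leq\lambda+\mu_e,\qquad
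\Phi=r\sum_i\tau_i+\frac{2rl}{k}\lambda+\sum_e\mu_e.
\end{equation}
We fix such a solution before the random choices of the round are made. Complementary slackness gives
\begin{equation}\label{eq:cs}
y_{ie}>0\Rightarrow\Delta_i(e,T_i)\geq\tau_i,\qquad
\tau_i>0\Rightarrow\sum_e y_{ie}=r,\qquad
\mu_e>0\Rightarrow x_e=1.
\end{equation}
One may think of $\tau_i$ as the price of a slot of user $i$, and of $\lambda$ as the price of a slot in the summary. The next lemma collects the properties of the sampling step.

\begin{lemma}\label{lem:sample}
Conditioned on the history before a round, the following hold for each user $i$.
\begin{enumerate}
\item[(a)] Each $e\in U$ is added to $T_i$ with probability at least $y_{ie}/(r+2)$.
\item[(b)] If $\tau_i>0$, then nothing is added to $T_i$ with probability at most $1/r$.
\end{enumerate}
Moreover, over the whole run, each item enters $T_i$ with probability at most $2/r$.
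\end{lemma}
\emph{Proof:} Every real $D$ satisfies $(D-r/2)^+\leq D^2/(2r)$. Taking $D=r-X$, we see that a random variable $X$ with mean $r$ and variance at most $r$ satisfies
\begin{equation}\label{eq:var}
\E[(r/2-X)^+]\leq1/2.
\end{equation}
The events $e\in Z_i$ are independent across items and have probabilities $y_{ie}$.

For (a), let $N=|Z_i\setminus\{e\}|$ and $X=N+r-\E[N]\geq N$. By (\ref{eq:var}),
\[
\E[\max\{1+N,r/2\}]\leq1+\E[\max\{X,r/2\}]\leq r+2.
\]
The item $e$ is added with probability $y_{ie}\,\E[1/\max\{1+N,r/2\}]$, so (a) follows from Jensen's inequality.

For (b), we have $\E|Z_i|=r$ by (\ref{eq:cs}). The probability of adding nothing is $(2/r)\,\E[(r/2-|Z_i|)^+]$, which is at most $1/r$ by (\ref{eq:var}).

Finally, an item belongs to at most one batch. Given that batch and the history, it enters $T_i$ with probability at most $2/r$. $\Box$

\subsection{Performance analysis}
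\textsf{Batch-Sampling} makes $O(Kmn)$ value queries and solves $K$ linear programs of size $O(mn)$. Its guarantee is as follows.

\begin{theorem}\label{thm:alg}
For every positive integer $s$ and every $C\geq64s$, \textsf{Batch-Sampling} is a $(C,s)$-algorithm with ratio
\[
\frac{s}{s+1}\Big(1-\frac{20s}{C}\Big).
\]
For $s=1$, the ratio is $1/2-10/C$.
\end{theorem}

We will bound $f_i(O_i\cup T_i)$ from both sides. It is close to $f_i(O_i)$ or larger in expectation, because each item rarely enters $T_i$. For the upper bound, the items of $O_i$ inside the summary are available to the user, and the dual prices pay for the others. A user with many items of the first kind may exceed its budget, but it has correspondingly fewer slot prices to pay. We need two standard facts.

\begin{lemma}[{\citealp[Lemma 2.2]{buchbinder2014}}]\label{lem:bfns}
Let $g$ be a non-negative submodular function. If a random set $T$ contains each item with probability at most $p$, not necessarily independently, then $\E[g(T)]\geq(1-p)g(\emptyset)$.
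\end{lemma}

\begin{lemma}\label{lem:shrink}
Every set $A$ with $|A|\geq K$ has a subset $A'$ of size $K$ with $f_i(A')\geq(K/|A|)f_i(A)$.
\end{lemma}
\emph{Proof:} Insert the items of $A$ in any order, and keep the $K$ items with the largest marginal gains. Deleting the other items cannot decrease these gains. Thus $f_i(A')\geq f_i(\emptyset)+(K/|A|)(f_i(A)-f_i(\emptyset))$, and $f_i(\emptyset)\geq0$. $\Box$

\medskip
We now prove Theorem~\ref{thm:alg}. Let $S$ be the summary after all $K$ rounds, before the size test in the last line. Let $T_i^t$ be the set of user $i$ at the start of round $t$, and let $\Phi^t$ and $\tau_i^t$ be the values in that round. Define
\[
G_i=\max_{A\subseteq S:\,|A|\leq K}f_i(A),\qquad h_i=|O_i\cap S|,
\]
and let $D_i$ be the sum of $\tau_i^t$ over the rounds in which nothing is added to $T_i$.

\begin{lemma}\label{lem:key}
With probability one,
\[
\sum_{t=1}^K\sum_{i=1}^m f_i(O_i\cup T_i^t)
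\leq\Big(K+\frac k2\Big)F_K(S)+\frac k2\sum_iD_i+\frac{k}{2r}\sum_t\Phi^t.
\]
\end{lemma}
\emph{Proof:} By submodularity,
\begin{equation}\label{eq:split}
f_i(O_i\cup T_i^t)\leq f_i\big((O_i\cap S)\cup T_i^t\big)+\sum_{e\in O_i\setminus S}\Delta_i(e,T_i^t).
\end{equation}
The set $(O_i\cap S)\cup T_i^t$ lies in $S$ and has at most $h_i+t-1$ items. Lemma~\ref{lem:shrink} and $h_i\leq k\leq K$ give
\begin{equation}\label{eq:inside}
\sum_t f_i\big((O_i\cap S)\cup T_i^t\big)
\leq G_i\sum_{t=1}^K\Big(1+\frac{(h_i+t-1-K)^+}{K}\Big)
\leq\Big(K+\frac{h_i}{2}\Big)G_i,
\end{equation}
since the positive parts add up to $h_i(h_i-1)/2$.

Next, fix a round $t$. An item $e\in O\setminus S$ belongs to $U$ in this round and is not sampled. Hence $x_e<1$, and $\mu_e=0$ by (\ref{eq:cs}). Using (\ref{eq:dual}), $|O_i\setminus S|\leq k-h_i$ and $|O|\leq l$, we get
\begin{align}
\sum_i\sum_{e\in O_i\setminus S}\Delta_i(e,T_i^t)
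&\leq\sum_i(k-h_i)\tau_i^t+l\lambda\nonumber\\
&\leq\sum_i(k-h_i)\tau_i^t+\frac{k}{2r}\Big(\Phi^t-r\sum_i\tau_i^t\Big)\nonumber\\
&\leq\sum_i\frac{k-h_i}{2}\,\tau_i^t+\frac{k}{2r}\Phi^t.\label{eq:outside}
\end{align}
By (\ref{eq:cs}), an item added to $T_i$ in round $t$ raises $f_i(T_i)$ by at least $\tau_i^t$. The final $T_i$ is a subset of $S$ with at most $K$ items. Therefore $\sum_t\tau_i^t\leq G_i+D_i$.

Now sum (\ref{eq:split}) over $i$ and $t$, and apply (\ref{eq:inside}), (\ref{eq:outside}) and this last bound. The coefficient of $G_i$ is $K+h_i/2+(k-h_i)/2=K+k/2$, and the coefficient of $D_i$ is at most $k/2$. $\Box$

\medskip
We next take expectations. Items with $y_{ie}>0$ have non-negative marginal gain by (\ref{eq:cs}). By Lemma~\ref{lem:sample}(a), round $t$ therefore raises $\sum_if_i(T_i)$ by at least $\Phi^t/(r+2)$ in conditional expectation. Together with Lemma~\ref{lem:sample}(b) and (\ref{eq:dual}), this gives
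\[
\E\Big[\sum_t\Phi^t\Big]\leq(r+2)\,\E[F_K(S)],\qquad
\E\Big[\sum_iD_i\Big]\leq\frac1r\,\E\Big[\sum_{t,i}\tau_i^t\Big]\leq\frac1{r^2}\,\E\Big[\sum_t\Phi^t\Big].
\]
Lemma~\ref{lem:bfns}, applied to $g(T)=f_i(O_i\cup T)$ with $p=2/r$, shows that $\E[f_i(O_i\cup T_i^t)]\geq(1-2/r)f_i(O_i)$. Lemma~\ref{lem:key} now yields
\begin{align*}
K\Big(1-\frac2r\Big)\OPT
&\leq\Big(K+\frac k2+\frac k2\cdot\frac{(r+1)(r+2)}{r^2}\Big)\E[F_K(S)]\\
&\leq(K+k)\Big(1+\frac1r\Big)\E[F_K(S)],
\end{align*}
where we used $(r+1)(r+2)/r^2\leq1+4/r$ and $k\leq K$. Hence
\begin{equation}\label{eq:before}
\E[F_K(S)]\geq\frac{s}{s+1}\Big(1-\frac3r\Big)\OPT=\frac{s}{s+1}\Big(1-\frac{12s}{C}\Big)\OPT.
\end{equation}

It remains to account for the size test. Given the history, a batch is an independent sample of expected size at most $2rl/k$. Multiplying the moment generating functions over the $K$ rounds gives $\E[\exp(|S|)]\leq\exp((\mathrm{e}-1)Cl/2)$. When $|S|>Cl$, we have $|S|\leq Cl\exp(|S|-Cl)$. Since $(3-\mathrm{e})/2>1/8$,
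\[
\E\big[|S|\cdot\mathbf{1}\{|S|>Cl\}\big]\leq Cl\exp(-C/8).
\]
Split $S$ into $\lceil|S|/l\rceil$ parts of size at most $l$. Within each part, split a user's solution into $s$ pieces of size at most $k$. Non-negative submodular functions are subadditive, so $F_K(S)\leq 2s(|S|/l)\OPT$ whenever $|S|\geq l$. The expected loss from the size test is thus at most
\[
2sC\exp(-C/8)\,\OPT\leq\frac{4s}{C}\,\OPT,
\]
because $C^2\exp(-C/8)\leq2$ for $C\geq64$. Subtracting this from (\ref{eq:before}) and using $s/(s+1)\geq1/2$ completes the proof of Theorem~\ref{thm:alg}. $\Box$

\section{Hardness Results}
Both lower bounds use the same utility function. We first analyze this function and then give two ways to hide its optimum.

\subsection{The hard utility function}
Given a positive integer $q$, set
\[
\delta=\frac1{16q},\qquad\eta=\frac{\delta}{336s},\qquad b=s(1+\delta)+\frac\delta3,\qquad a=\lceil1/\eta\rceil.
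\]
Note that $1\leq b\leq2s$. We use a grid with $a$ rows and $c$ columns, where $c$ is chosen later. A \emph{transversal} is a set consisting of one cell from each column.

There will be three kinds of items, $H$, $L$ and $W$. The utility of a set has the form
\begin{equation}\label{eq:psi}
\Psi=\Lambda+\nu\big(b-16\delta(t-z)\big)+2\delta z,
\qquad z=1-\prod_j(1-w_j).
\end{equation}
The items of $H$ sit on the grid, and $\nu$ is the fraction of them that is picked. The term $\Lambda$ rewards items of $L$, each of which is cancelled by the items of $H$ on one transversal. A good summary contains many items of $L$ with the \emph{same} transversal, so a user collects both $\Lambda=1$ and almost all of $b$. In a bad summary the transversals are unrelated, and the user must choose between the two rewards. This alone gives the ratio $s/(s+1)$.

The items of $W$ cause the additional loss. Here $t$ measures how many of them are picked, $z$ is their coverage, and $t-z$ is their overlap. A good summary offers full coverage without overlap, and a bad one does not. Overlap wastes slots if the user relies on $L$, and it is penalized directly if the user relies on $H$.

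\begin{lemma}\label{lem:gadget}
Let $\nu,w_j\in[0,1]$ and $y,t\geq0$ satisfy $\sum_jw_j\leq t$ and
\begin{equation}\label{eq:cond}
y+\delta t\leq s(1+\delta+\eta),\qquad\Lambda\leq(1-\nu)y+\eta.
\end{equation}
Then $\Psi\leq s(1+\delta)+\frac73\delta+2s\eta$. If also $w_j\leq1/16$ for all $j$, then $\Psi\leq s(1+\delta)+\frac{17}{32}\delta+2s\eta$.
\end{lemma}
\emph{Proof:} Substituting (\ref{eq:cond}) into (\ref{eq:psi}) gives
\[
\Psi\leq s(1+\delta)+2s\eta+\delta\Big((1-\nu)\big[z-(t-z)\big]+\nu\big[\tfrac13+2z-16(t-z)\big]\Big).
\]
Since $z\leq1$ and $z\leq t$, both square brackets are at most $7/3$.

Suppose now that every $w_j\leq1/16$. Let $z_j=1-\prod_{j'\leq j}(1-w_{j'})$, so that $z_j-z_{j-1}=w_j(1-z_{j-1})\in[0,w_j]$. Then
\[
t-z\geq\sum_jw_jz_{j-1}\geq\sum_j(z_j-z_{j-1})z_{j-1}
=\frac12\Big(z^2-\sum_j(z_j-z_{j-1})^2\Big)\geq\frac{z^2}{2}-\frac{z}{32}.
\]
The first bracket is at most $z-z^2/2+1/32\leq17/32$. The second is at most $\frac13+\frac52z-8z^2\leq\frac13+\frac{25}{128}<\frac{17}{32}$. $\Box$

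\medskip
In both constructions, the condition $\max_jw_j\leq1/16$ will fail for at most $1/20$ of the users, and
\begin{equation}\label{eq:avg}
\frac{19}{20}\cdot\frac{17}{32}+\frac1{20}\cdot\frac73<\frac58.
\end{equation}
The intended solution has $\Lambda=t=z=1$ and $\nu=1-1/a$. Its value is
\begin{equation}\label{eq:planted}
1+b(1-1/a)+2\delta\geq(s+1)(1+\delta)+\tfrac43\delta-2s\eta.
\end{equation}
Leaving room for error terms, define
\[
P=(s+1)(1+\delta)+\tfrac43\delta-3s\eta,\qquad Q=s(1+\delta)+\tfrac58\delta+4s\eta.
\]
We have $\frac{s}{s+1}P-Q\geq(\frac23-\frac58)\delta-7s\eta=\delta/48$ and $0<P\leq2(s+1)$. Therefore
\begin{equation}\label{eq:gap}
\frac QP\leq\frac{s}{s+1}-\frac{1}{1536(s+1)q}.
\end{equation}

\subsection{A matching lower bound for value queries}
\begin{theorem}\label{thm:oracle}
Fix a positive integer $s$ and $C\geq1$. Every randomized $(C,s)$-algorithm with ratio
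\[
\frac{s}{s+1}-\frac{1}{10^7sC}
\]
makes $\exp(\Omega_{s,C}(n))$ value queries in the worst case, for infinitely many $n$. This holds even with $m=O(C)$ users and unlimited computation.
\end{theorem}

Together with Theorem~\ref{thm:alg}, this shows that for fixed $s$ the optimal ratio with polynomially many queries is $s/(s+1)-\Theta_s(1/C)$. For $C<64s$, the algorithmic half of this statement is trivial. The proof uses the following smoothing lemma.

\begin{lemma}[{\citealp[Lemma 3.2]{vondrak2013}}]\label{lem:smooth}
Let $\Psi:[0,1]^X\to\mathbb{R}_{\geq0}$ be the multilinear extension of a non-negative submodular function that is invariant under a group of permutations of $X$. Let $\bar\xi$ denote the average of $\xi$ under this group. For every $\eta>0$, there are $\zeta>0$ and $\hat\Psi:[0,1]^X\to\mathbb{R}_{\geq0}$ with the following properties.
\begin{enumerate}
\item[(a)] $|\hat\Psi-\Psi|\leq\eta$ everywhere.
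\item[(b)] $\hat\Psi(\xi)=\hat\Psi(\bar\xi)$ whenever $\|\xi-\bar\xi\|_\infty\leq\zeta$.
\item[(c)] The first partial derivatives of $\hat\Psi$ are absolutely continuous, and all second partial derivatives are non-positive almost everywhere.
\end{enumerate}
\end{lemma}

\noindent\emph{Proof of Theorem~\ref{thm:oracle}:} Let $q=\lceil1280C\rceil$ and $c=\lceil(5C/\eta)^2\rceil$.

\emph{The base function.} Introduce a variable $v_g$ for each grid cell $g$, a variable $y_J$ for each of the $a^c$ transversals $J$, and variables $w_1,\dots,w_q$. Let $v(J)$ be the average of $v$ over $J$, and let $\nu$ be its average over the grid. Define $\Psi$ by (\ref{eq:psi}) with
\[
\Lambda=\sum_Jy_J(1-v(J)),\qquad t=\sum_jw_j.
\]
This function is multilinear. It is non-negative on the unit cube, because $16\delta(t-z)\leq16\delta q=1\leq b$. Its mixed second derivatives are non-positive, because $\partial z/\partial w_j\leq1$ and $\partial^2z/\partial w_j\partial w_{j'}\leq0$. Hence it is the multilinear extension of a non-negative submodular function.

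The function is invariant under permuting the cells within each column and permuting the columns, with the induced action on transversals. It is also invariant under permuting the $w_j$. Averaging under this group replaces each of the three families of variables by its mean. Take $\hat\Psi$ and $\zeta$ from Lemma~\ref{lem:smooth}, and decrease $\zeta$ so that $\zeta\leq\min\{1/32,\,C/a^c\}$.

\emph{The instance.} For a large integer $N$, let $d=\lceil ac/\eta\rceil N$, $p=16qd$ and $m=32q$. The ground set is the disjoint union of the following publicly known classes:
\begin{itemize}
\item $H$, with one block of $N$ items for each grid cell;
\item $L$, with one block of $p$ items for each transversal;
\item $W_1,\dots,W_m$, each with $q$ blocks of $d$ items.
\end{itemize}
Each class is partitioned into its blocks uniformly at random, and these partitions are hidden. Let $\xi_i(A)$ list the fractions that $A$ contains of the blocks of $H$, $L$ and $W_i$. Set $f_i(A)=\hat\Psi(\xi_i(A))$. The marginal gain of an item is an integral of one partial derivative over an interval of fixed length. By Lemma~\ref{lem:smooth}(c), it can only decrease as $A$ grows, so $f_i$ is submodular.

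Set $k=|H|+p+d$ and $l=|H|+p+md$. Then $|H|\leq\eta p$, $d=\delta p$, $l\leq4p=2md$, and $n=\Theta_{s,C}(N)$.

Consider the summary consisting of $H$, the block of one transversal $J$, and one block of each $W_i$. It has size $l$. User $i$ can pick the block of $J$, its own block of $W_i$, and the blocks of all cells outside $J$. By (\ref{eq:planted}) and Lemma~\ref{lem:smooth}(a), $\OPT\geq mP$ for every choice of the partitions.

\emph{Balanced summaries.} Call a set \emph{balanced} if its fraction of every block is within $\zeta$ of its fraction of the class containing that block. Let $S$ be balanced with $|S|\leq Cl$. Consider a user $i$ and a set $A\subseteq S$ with $|A|\leq sk$, and evaluate all variables at $\xi_i(A)$. With $y=\sum_Jy_J$, we have $py+dt\leq sk$, which gives the first condition in (\ref{eq:cond}).

Balance gives $y_J\leq4C/a^c+\zeta\leq5C/a^c$. For a uniformly random $J$, the quantity $v(J)$ is an average of $c$ independent variables in $[0,1]$ and has mean $\nu$. Thus
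\[
\Lambda-(1-\nu)y=\sum_Jy_J(\nu-v(J))\leq5C\,\E_J|\nu-v(J)|\leq\frac{5C}{2\sqrt c}\leq\eta,
\]
which is the second condition in (\ref{eq:cond}).

The average of $|S\cap W_i|/|W_i|$ over the users is at most $2C/q\leq1/640$. For at least $19/20$ of the users, this fraction is therefore at most $1/32$. For these users, balance forces $w_j\leq1/16$ for all $j$. Lemma~\ref{lem:gadget}, inequality (\ref{eq:avg}) and Lemma~\ref{lem:smooth}(a) now give
\begin{equation}\label{eq:balanced}
F_K(S)\leq m(Q-s\eta).
\end{equation}

\emph{Indistinguishability.} Consider the reference functions $A\mapsto\hat\Psi(\overline{\xi_i(A)})$. They are non-negative and submodular, since averaging is a linear map with non-negative coefficients. They do not depend on the partitions.

Suppose that the algorithm makes at most $\exp(\zeta^2N)$ queries. Fix its random bits and run it on the reference functions. Its queries and its output are then fixed sets. By Hoeffding's inequality for sampling without replacement, a fixed set violates balance on a given block with probability at most $2\exp(-2\zeta^2N)$. The number of blocks does not depend on $N$. Hence all queries and the output are balanced with probability $1-o(1)$.

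On this event, Lemma~\ref{lem:smooth}(b) shows that the run on $f_1,\dots,f_m$ is identical to the reference run, so (\ref{eq:balanced}) applies. Otherwise, $F_K(S)/m\leq\max\hat\Psi$, which does not depend on $N$. For large $N$, we conclude that $\E[F_K(S)]\leq mQ$, where the expectation is over the partitions and the random bits. Some fixed choice of partitions satisfies the same bound.

The ratio is thus at most $Q/P$. Since $1536(s+1)q<10^7sC$, the theorem follows from (\ref{eq:gap}). $\Box$

\subsection{NP-hardness for explicit functions}
When $k$ and $s$ are constants, all relevant function values can be queried, so there is no query lower bound. The next theorem shows that the barrier persists for computational reasons.

\begin{theorem}\label{thm:np}
There is an absolute constant $c_0$ with the following property. Fix a positive integer $s$ and $C\geq1$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time $(C,s)$-algorithm has ratio
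\[
\frac{s}{s+1}-\frac{1}{s(2C)^{c_0}}.
\]
For deterministic algorithms, it suffices to assume $\mathrm{P}\neq\mathrm{NP}$. This holds even when $k$, and the number of items on which each function depends, are bounded in terms of $s$ and $C$ only.
\end{theorem}

A Label Cover instance consists of a bipartite multigraph $(U,V,E)$ that is regular on each side, alphabets $\Sigma$ for $U$ and $\Gamma$ for $V$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge. A labeling satisfies $e=(u,v)$ if $\pi_e$ maps the label of $u$ to the label of $v$. The value of the instance is the largest fraction of edges that a labeling satisfies.

We use the following consequence of the PCP and parallel repetition theorems \citep{arora1998,raz1998,feige1998}. For every fixed $\gamma\in(0,1/2]$, SAT reduces in polynomial time to Label Cover with alphabets of size at most $\gamma^{-c_1}$, where $c_1$ is an absolute constant. Satisfiable formulas give value $1$, and unsatisfiable formulas give value at most $\gamma$.

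A \emph{$d$-star} is a vertex $v\in V$ together with a sequence of incident edges $e_j=(u_j,v)$, $j\in[d]$, with repetitions allowed. In a uniformly random star, each $u_j$ is uniform in $U$. The associated item set is $U\times\Sigma\times[d]$. The star \emph{owns} the items $(u_j,\sigma,j)$. Such an item has \emph{position} $j$ and \emph{color} $\pi_{e_j}(\sigma)$. For a set $S$ of items, the $j$th \emph{list} of the star consists of the items of $S$ that it owns at position $j$.

\begin{lemma}\label{lem:list}
Suppose that the instance has value at most $\gamma$. Fix $S$, a number $M\geq 1$, and positions $j\neq j'$. For a uniformly random star, the probability that lists $j$ and $j'$ both have at most $M$ items and share a color is at most $M^2\gamma$.
\end{lemma}
\emph{Proof:} Label each $u\in U$ by a uniformly random $\sigma$ with $(u,\sigma,j)\in S$. For each $v\in V$, choose a uniformly random incident edge $e'=(u',v)$ and a uniformly random $\sigma'$ with $(u',\sigma',j')\in S$, and label $v$ by $\pi_{e'}(\sigma')$. Make these choices independently, and use arbitrary labels when no choice exists.

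For a uniformly random edge $e=(u,v)$, the pair $(e,e')$ is distributed as the pair $(e_j,e_{j'})$ of a random star. On the event in the lemma, $e$ is satisfied with conditional probability at least $M^{-2}$. The expected fraction of satisfied edges is at most $\gamma$, and the claim follows. $\Box$

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:np}:} We choose the constants in the following order. Let $\gamma_1=10^{-15}C^{-2}$ and $q=\lceil\gamma_1^{-c_1}\rceil$, which determines $\delta,\eta,b$ and $a$. Let $M=30C/\eta$ and $c=\lceil(M/\eta)^2\rceil$. Let $H$ be the grid itself, so that $|H|=ac$. Choose $d\geq32$ so large that $p=16qd$ satisfies
\[
|H|\leq\eta p\qquad\text{and}\qquad2^{|H|}\exp\big(-\eta^2p/(2M)\big)\leq\eta/10.
\]
Finally, let $\gamma_2=\eta/(10M^2p^4)$.

\emph{The instance.} From the same formula, build two Label Cover instances with parameters $\gamma_1$ and $\gamma_2$. Replacing each by polynomially many disjoint copies, we may assume that $d|U_1|=p|U_2|$. The ground set is the disjoint union of
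\[
H,\qquad W=U_1\times\Sigma_1\times[d],\qquad L=U_2\times\Sigma_2\times[p].
\]
Set $k=|H|+p+d$ and $l=|H|+d|U_1|+p|U_2|\leq3p|U_2|$.

There is one user for every triple consisting of a $d$-star of the first instance, a $p$-star of the second instance, and a map $J$ from $\Gamma_2$ to the transversals. There are polynomially many users. The utility of a set $A$ for a user is given by (\ref{eq:psi}), with the following quantities.
\begin{itemize}
\item $\nu=|A\cap H|/|H|$.
\item $t$ is $1/d$ times the number of items of $A$ owned by the $d$-star.
\item For each color $\kappa\in\Gamma_1$, $w_\kappa$ is the fraction of positions at which the $d$-star owns an item of $A$ with color $\kappa$.
\item With $Y(A)$ the set of position--color pairs of the items of $A$ owned by the $p$-star,
\[
y=\frac{|Y(A)|}{p},\qquad\Lambda=\frac1p\sum_{(j,\kappa)\in Y(A)}\Big(1-\frac{|J(\kappa)\cap A|}{c}\Big).
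\]
\end{itemize}

We check that this utility is non-negative and submodular. Choose an independent uniform position for each color in $\Gamma_1$. Then $z$ is the probability that $A$ contains an owned item at the position chosen for its color. Hence $z$ is a coverage function, and each owned item increases it by at most $1/d$. Since also $t\leq|\Sigma_1|\leq q$, the function $b-16\delta(t-z)$ is non-negative, non-increasing and submodular.

A product of two non-negative submodular functions on disjoint sets of items, one non-decreasing and one non-increasing, is submodular, as one sees by comparing marginal gains. This applies to $\nu(b-16\delta(t-z))$. It also applies to each term $\mathbf{1}\{(j,\kappa)\in Y(A)\}(1-|J(\kappa)\cap A|/c)$ of $\Lambda$.

\emph{Satisfiable formulas.} Take labelings that satisfy all edges. Let the summary contain $H$ and all items $(u,\sigma,j)$ in which $\sigma$ is the label of $u$. It has size $l$. Each star owns exactly one of its items at each position, and all these items have the same color. A user picks the items of its two stars together with $H\setminus J(\kappa)$, where $\kappa$ is the common color in its $p$-star. By (\ref{eq:planted}), $\OPT\geq mP$.

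\emph{Unsatisfiable formulas.} Fix any $S$ with $|S|\leq Cl$, and draw a user uniformly at random. We show that $F_K(S)\leq mQ$.

Consider first the $d$-star. Its list at a random position has expected size at most $|S|/(d|U_1|)\leq3C$. Apply Markov's inequality and Lemma~\ref{lem:list} with list size $10^5C$. The lists at two random distinct positions then share a color with probability at most
\[
2\cdot\frac{3C}{10^5C}+(10^5C)^2\gamma_1=7\cdot10^{-5}.
\]
If some color appears in more than $d/16$ lists, then at least $1/512$ of the pairs of positions share a color, because $d\geq32$. This has probability at most $512\cdot7\cdot10^{-5}<1/20$. For all other users, every $A\subseteq S$ has $\max_\kappa w_\kappa\leq1/16$.

Consider next the $p$-star. We exclude three events, each of probability at most $\eta/10$.
\begin{enumerate}
\item The star owns more than $Mp$ items of $S$. The expected number is at most $|S|/|U_2|\leq3Cp$, so Markov's inequality gives the bound.
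\item The first event does not occur, but two lists share a color. By Lemma~\ref{lem:list}, this has probability at most $p^2(Mp)^2\gamma_2=\eta/10$.
\item Neither of the first two events occurs, but some $X\subseteq H$ satisfies
\[
\sum_{(j,\kappa)\in Y(S)}\bigg|\frac{|X|}{|H|}-\frac{|J(\kappa)\cap X|}{c}\bigg|>\eta p.
\]
Given the star, the at most $Mp$ pairs in $Y(S)$ have distinct colors, so their transversals are independent and uniform. For fixed $X$, the terms lie in $[0,1]$ and have mean at most $1/(2\sqrt c)\leq\eta/(2M)$. Hoeffding's inequality and a union bound over $X$ give probability at most $2^{|H|}\exp(-\eta^2p/(2M))\leq\eta/10$.
\end{enumerate}
Outside these events, every $A\subseteq S$ satisfies $\Lambda\leq(1-\nu)y+\eta$, by taking $X=A\cap H$. The first condition in (\ref{eq:cond}) holds whenever $|A|\leq sk$. For any user, every such set also has value at most $y+b+2\delta\leq5s$. Lemma~\ref{lem:gadget} and (\ref{eq:avg}) therefore give
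\[
\frac{F_K(S)}{m}\leq s(1+\delta)+\frac58\delta+2s\eta+\frac{3\eta}{10}\cdot5s\leq Q.
\]

\emph{Deciding satisfiability.} Choose the absolute constant $c_0$ so that $3072q<(2C)^{c_0}$ for all $C\geq1$. By (\ref{eq:gap}), the ratio in the theorem is strictly larger than $Q/P$. Run an algorithm with this ratio and compute $F_K(S)$ by enumeration, which takes polynomial time because $K$ is a constant. Accept if $F_K(S)>mQ$.

An unsatisfiable formula is never accepted. For a satisfiable formula, $F_K(S)/m$ is at most $5s$ and its mean exceeds $Q$ by a positive constant. The formula is thus accepted with constant probability, and with certainty if the algorithm is deterministic. $\Box$

\begin{thebibliography}{99}\small
\bibitem[Aggarwal and Du(2026)]{aggarwaldu2026}
Aggarwal, V., D. Du. 2026. A $(2\sqrt3-3)$-approximation for online and offline non-monotone DR-submodular maximization. arXiv:2610.21072.

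\bibitem[Aggarwal and Lu(2026)]{aggarwallu2026}
Aggarwal, V., Y. Lu. 2026. Geometry-dependent online and offline approximation for non-monotone DR-submodular maximization. arXiv:2610.00545.

\bibitem[Alaluf et al.(2020)]{alaluf2020}
Alaluf, N., A. Ene, M. Feldman, H. L. Nguyen, A. Suh. 2020. Optimal streaming algorithms for submodular maximization with cardinality constraints. \emph{ICALP}. arXiv:1911.12959.

\bibitem[Arora et al.(1998)]{arora1998}
Arora, S., C. Lund, R. Motwani, M. Sudan, M. Szegedy. 1998. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM} 45(3) 501--555.

\bibitem[Balkanski et al.(2016)]{balkanski2016}
Balkanski, E., B. Mirzasoleiman, A. Krause, Y. Singer. 2016. Learning sparse combinatorial representations via two-stage submodular maximization. \emph{ICML}.

\bibitem[Buchbinder et al.(2014)]{buchbinder2014}
Buchbinder, N., M. Feldman, J. Naor, R. Schwartz. 2014. Submodular maximization with cardinality constraints. \emph{SODA}.

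\bibitem[Chen et al.(2026)]{chen2026}
Chen, S., Y. Gao, K. Lin, X. Sun, J. Zhang. 2026. The optimal approximation threshold for nonnegative DR-submodular maximization under down-closed convex constraints. arXiv:2612.50790.

\bibitem[Feige(1998)]{feige1998}
Feige, U. 1998. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM} 45(4) 634--652.

\bibitem[Feldman and Kuhnle(2026)]{feldman2026}
Feldman, M., A. Kuhnle. 2026. Stronger hardness for submodular maximization subject to a matroid constraint. arXiv:2610.07387.

\bibitem[Kuhnle(2026)]{kuhnle2026}
Kuhnle, A. 2026. Submodular ground-set pruning: Monotone tightness and a non-monotone separation. arXiv:2605.04428.

\bibitem[Mitrovic et al.(2018)]{mitrovic2018}
Mitrovic, M., E. Kazemi, M. Zadimoghaddam, A. Karbasi. 2018. Data summarization at scale: A two-stage submodular approach. \emph{ICML}. arXiv:1806.02815.

\bibitem[Oveis Gharan and Vondr\'ak(2011)]{gharan2011}
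Oveis Gharan, S., J. Vondr\'ak. 2011. Submodular maximization by simulated annealing. \emph{SODA}.

\bibitem[Raz(1998)]{raz1998}
Raz, R. 1998. A parallel repetition theorem. \emph{SIAM Journal on Computing} 27(3) 763--803.

\bibitem[Rubinstein and Zhao(2022)]{rubinstein2022}
Rubinstein, A., J. Zhao. 2022. Maximizing non-monotone submodular functions over small subsets: Beyond $1/2$-approximation. \emph{ICALP}. arXiv:2204.11149.

\bibitem[Stan et al.(2017)]{stan2017}
Stan, S., M. Zadimoghaddam, A. Krause, A. Karbasi. 2017. Probabilistic submodular maximization in sub-linear time. \emph{ICML}.

\bibitem[Tang(2023)]{tang2023}
Tang, S. 2023. Data summarization beyond monotonicity: Non-monotone two-stage submodular maximization. arXiv:2309.05183.

\bibitem[Vondr\'ak(2013)]{vondrak2013}
Vondr\'ak, J. 2013. Symmetry and approximability of submodular maximization problems. \emph{SIAM Journal on Computing} 42(1) 265--304.
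\end{thebibliography}

\end{document}
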